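# CALIBRATION TO ARBITRARY AUXILIARY DATA: GENERALIZED EMPIRICAL LIKELIHOOD WEIGHTS WITHOUT MOMENT CONDITIONS AND THE EXACT NUMBER OF ADDITIONAL MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two phase sampling, generalized empirical likelihood (GEL) reweights a subsample so that it reproduces the means of $d$ auxiliary variables recorded on $N$ subjects. Chan, Liu, Yam and Yung asked whether such weights can be used when these variables have fewer than two moments. We show that no condition on the auxiliary variables is needed, provided that the Lagrange multiplier is confined to the polar of their convex hull and that at most $d$ additional subjects may receive weight. Suppose that subjects are selected independently or by stratified simple random sampling, with known probabilities at least $h_*$, and that $Nh_*$ exceeds a constant multiple of $d$. Then, for every Phase I data set, the weighted mean equals the oracle regression estimator up to a remainder of order $d/(Nh_*)$ times the largest Phase I residual. This order is attained. For i.i.d. data with $d$ and $h_*$ fixed, regular square integrable estimating equations give asymptotically normal estimators under every law of the auxiliary variables. When the selection probabilities are also bounded away from one, we find for each law the least number of additional measurements with which any procedure can estimate, at the root-$N$ rate, the Phase I mean of every outcome that is linear up to a square integrable error. This number is zero exactly on the multivariate Feller class. It equals $d$ for some laws having all moments of order below two.

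*Keywords and phrases:* Auxiliary data, Calibration, Feller class, Generalized empirical likelihood, Heavy tails, Two phase sampling.

## 1. Introduction

Let a parameter $\theta_0$ be identified by a just-identified condition $\mathbb E[g(Y,X,\theta_0)]=0$. In a two phase study, $X$ is recorded for $N$ subjects in Phase I. The expensive variable $Y$ is measured only on a Phase II subsample, indicated by $R_i=1$ and drawn with known probabilities $h(X_i)$. To use the Phase I information, one chooses a function $u(X)\in\mathbb R^d$ and solves $\sum_iP_ig(Y_i,X_i,\theta)=0$ with weights satisfying

$$\sum_iP_i=1,\qquad \sum_iP_iu(X_i)=\bar u:=\frac1N\sum_{i=1}^Nu(X_i).\tag{1.1}$$

Weights of this kind were developed by Deville and Särndal (1992), Hellerstein and Imbens (1999), Chen, Sitter and Wu (2002) and Qin and Zhang (2007). Many of them belong to the GEL family of Newey and Smith (2004). Chan, Liu, Yam and Yung (hereafter CLYY) obtained a uniform convergence rate for GEL weights, and asymptotic normality of the weighted estimator, when $X$ has $\alpha\ge2$ moments. Their simulations suggested that weighting still helps for Cauchy data, and they left the case $\alpha<2$ open.

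The other analyses of calibration known to us also control the size of the auxiliary variables. They use boundedness or moment conditions together with eigenvalue conditions (Saegusa and Wellner, 2013; Chan, Yam and Zhang, 2016; Ma, Wu and Zhang, 2026). For linear regression adjustment, a leverage condition can be used instead (Lei and Ding, 2021). Peng (2004) treats the different problem of empirical likelihood intervals for a heavy tailed mean. Adding a pseudo-observation (Chen, Variyath and Abraham, 2008) makes the optimization feasible, but the actual subjects then no longer satisfy (1.1).

We remove these conditions by using two features of a two phase study: the auxiliary values of the unsampled subjects are known, and those subjects can still be measured. We maximize the usual GEL objective over a polytope determined by Phase I. Its optimality conditions then name at most $d$ further subjects. There are three main results.

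1. For every Phase I data set, with $n_*=Nh_*$ at least a constant multiple of $d$, the weighted mean has a linear expansion whose remainder is of order $d/n_*$ times the largest residual (Theorem 3.1). The constants are absolute.
2. For i.i.d. data, fixed $d$ and $h$ bounded away from zero, the normal limit of CLYY extends to every law of $u(X)$ (Theorems 3.2 and 3.3). Square integrable estimating functions do not require the additional subjects to be measured.
3. If $h$ is also bounded away from one, each law of $u(X)$ has an index $\kappa\in\{0,\dots,d\}$ with the following meaning. Root-$N$ estimation of the Phase I mean of every outcome $b^Tu(X)+\varepsilon$ with $\mathbb E\varepsilon^2<\infty$ is possible with $\kappa$ additional measurements, and with no fewer (Theorem 4.1).

Several ingredients have precedents. A constrained multinomial likelihood can put mass on unobserved outcomes (Grendár and Špitalský, 2017), and the corresponding dual constraint is standard for bandit problems (Honda and Takemura, 2010). In balanced sampling, the number of undecided units is likewise bounded by the number of constraints (Deville and Tillé, 2004). Our Lemma 2.2 is a likelihood ratio bound based on the shrinking argument of Blum and Kalai (1999). Related bounds were given by Agrawal, Koolen and Juneja (2021) with a logarithmic factor, by Agrawal (2020) for multinomials, and by Ming et al. (2026) for one constraint.

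Section 2 constructs the weights, Section 3 treats the estimators, and Section 4 determines the number of additional measurements.

## 2. GEL weights and their rate of convergence

In this section the Phase I data are fixed and only the selection is random. Write $u_i=u(X_i)$, $z_i=u_i-\bar u$, $h_i=\mathbb ER_i$ and $a_i=R_i/h_i$. Sums run over $i=1,\dots,N$. After deleting redundant coordinates, we may suppose that the $z_i$ span $\mathbb R^d$.

**Assumption 2.1.** The $h_i$ are known, $h_i\ge h_*>0$, and for all real $t_1,\dots,t_N$,

$$\mathbb E\exp\Big(\sum t_iR_i\Big)\le\exp\Big(\sum h_i(e^{t_i}-1)\Big).$$

This holds for independent selections. It also holds for stratified simple random sampling, by Hoeffding's (1963, Theorem 4) comparison with sampling with replacement.

**Assumption 2.2.** For some $\gamma\in[-1,1]$, $\rho(x)=-\int_0^xw(y)\,dy$ for $x\le1$, where $w(x)=(1+\gamma x)_+^{1/\gamma}$, read as $e^x$ when $\gamma=0$.

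The values $\gamma=-1,0,1$ give empirical likelihood, exponential tilting and nonnegative quadratic calibration. For $\gamma=-1$ we have $\rho(1)=-\infty$. Terms with a zero coefficient are always read as zero.

Define

$$\Lambda=\{\lambda:\lambda^Tz_i\le1\text{ for all }i\le N\}.$$

Since $\sum z_i=0$ and the $z_i$ span $\mathbb R^d$, this polytope is compact, and $0$ is an interior point. Let $\hat\lambda$ maximize $\sum a_i\rho(\lambda^Tz_i)$ over $\Lambda$, and put $f_i=\hat\lambda^Tz_i$.

The maximum is nonnegative, so the objective is differentiable at $\hat\lambda$. Its gradient there lies in the cone generated by $\{z_i:f_i=1\}$. By Carathéodory's theorem for cones, there are numbers $s_i\ge0$, at most $d$ of them nonzero and all vanishing unless $f_i=1$, such that

$$W_i=a_iw(f_i)+s_i\quad\text{satisfy}\quad\sum W_iz_i=0.\tag{2.1}$$

Our weights are $P_i=W_i/\sum_jW_j$. They are defined whenever $\sum W_j>0$, which is part of the conclusion of Theorems 2.1 and 3.1. They are nonnegative, satisfy (1.1), do not depend on the outcomes, and involve at most $d$ subjects outside Phase II. If no constraint is active, they are the usual GEL weights.

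Put

$$n_*=Nh_*,\qquad\Delta=\frac{50d+12t}{n_*},\qquad H(x)=\frac{x^2}{1+|x|},$$

and let $\ell=\max_iz_i^T(\sum_jz_jz_j^T)^{-1}z_i$ be the largest leverage.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, let $t>0$ and $\Delta\le1/100$. For every $u_1,\dots,u_N$, the following hold with probability at least $1-4e^{-t}$:*

1. $\sum(\sqrt{W_i}-\sqrt{a_i})^2\le4N\Delta$;
2. $\sum|P_i-a_i/N|\le10\sqrt\Delta$ *and* $\sum_{R_i=0}P_i\le3\Delta$;
3. $H(\max_i|f_i|)\le40N\ell\Delta$.

Part 3 recovers the rate of CLYY. For i.i.d. data with $d$ and $h_*$ fixed and $\mathbb E|u(X)|^\alpha<\infty$, $\alpha\ge2$, we have $\ell=o_p(N^{2/\alpha-1})$. So no constraint is active with probability tending to one, and $\max_{R_i=1}|Nh_iP_i-1|=o_p(N^{1/\alpha-1/2})$.

The proof uses three lemmas. Let $\varphi(x)=\rho(x)+xw(x)$.

**Lemma 2.1.** *For $x\le1$, excluding $x=1$ in (c) when $\gamma=-1$:*

(a) $e^{\rho(x)/4}-1+x/4\le-H(x)/20$;

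(b) $e^{-\rho(x)/4}-1-x/4\le H(x)$ *if* $x\le1/2$;

(c) $w(x)-1+\rho(x)=-\gamma\varphi(x)$ *and* $(\sqrt{w(x)}-1)^2\le2\varphi(x)$.

*Proof.* The value $w(x)$ is nonincreasing in $\gamma$, so

$$(1+x)_+\le w(x)\le(1-x)^{-1}.\tag{2.2}$$

(a) For $x\le0$, (2.2) gives $e^{\rho/4}\le(1-x)^{1/4}\le(1+\sqrt{1-x})/2$. The left side of (a) is then at most $-(\sqrt{1-x}-1)^2/4\le-H/16$.

For $0\le x\le1$, we have $\rho/4\le-y$ with $y=x/4+x^2/8\le3x/8$. Since $e^{-y}\le1-y+y^2/2$, the left side is at most $-7x^2/128\le-H/20$.

(b) By (2.2), $-\rho-x$ is at most $\min(x^2/2,|x|)$ for $x\le0$, and at most $x^2$ for $0\le x\le1/2$. Thus $(-\rho-x)/4\le H/2$.

It remains to show $e^y-1-y\le H/2$ for $y=-\rho/4$. For $x\le0$, use $x/4\le y\le0$ and $e^y-1-y\le\min(y^2/2,|y|)$. For $0\le x\le1/2$, use $0\le y\le3x/8$ and $e^y-1-y\le y^2$.

(c) Both sides of the identity vanish at zero, and their derivatives agree because $(1+\gamma x)w'=w$ almost everywhere.

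Next, $\varphi(x)=\int_0^xy\,dw(y)$, and (2.2) gives $1-1/w(y)\le y\le w(y)-1$. Hence $\varphi\ge w-1-\log w\ge(\sqrt w-1)^2$ for $x\ge0$, and $\varphi\ge(1-w)^2/2\ge(1-\sqrt w)^2/2$ for $x\le0$. $\square$

Since $e^{ct}-1\le c(e^t-1)$ for $c\in[0,1]$, Assumption 2.1 implies that for all $c_i\in[0,1]$,

$$\mathbb E\exp\Big(h_*\sum c_ia_it_i\Big)\le\exp\Big(h_*\sum c_i(e^{t_i}-1)\Big).\tag{2.3}$$

**Lemma 2.2.** *Let $c_i\in[0,1]$ be nonrandom with $\sum c_iz_i=0$. Put*

$$L(\lambda)=h_*\sum c_ia_i\rho(\lambda^Tz_i),\qquad D(\lambda)=h_*\sum c_iH(\lambda^Tz_i).$$

*With probability at least $1-2e^{-t}$, $\ \sup_\Lambda(L+D/40)\le50d+12t$.*

*Proof.* By (2.3), Lemma 2.1 and $\sum c_iz_i=0$,

$$\mathbb Ee^{L/4}\le e^{-D/20}\ \text{ on }\Lambda,\qquad\mathbb Ee^{-L/4}\le e^{D}\ \text{ on }\Lambda/2.$$

Define the Lebesgue integrals

$$Z=\int_\Lambda e^{-D/40},\quad I=\int_\Lambda e^{L/4+D/40},\quad I'=\int_{\Lambda/2}e^{-L/4-2D},\quad J=\int_{\Lambda/2}e^{L/8-D/160}.$$

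Then $0<Z<\infty$, $\mathbb EI\le Z$ and $\mathbb EI'\le Z$. By Markov's inequality, both $I$ and $I'$ are at most $e^tZ$ with probability at least $1-2e^{-t}$. We work on this event.

The function $D$ is convex with $D(0)=0$, so $D(\lambda/40)\le D(\lambda)/40$. Hölder's inequality gives

$$J^{2/3}I'^{1/3}\ge\int_{\Lambda/2}e^{-D}\ge\int_{\Lambda/40}e^{-D}\ge40^{-d}Z.$$

Therefore $J\ge40^{-3d/2}e^{-t/2}Z$.

Fix $\lambda_0\in\Lambda$. For $\mu\in\Lambda/2$, put $\lambda=(\lambda_0+\mu)/2\in\Lambda$. Concavity gives $L(\lambda)\ge(L(\lambda_0)+L(\mu))/2$. Since $H$ is even and convex with $H(2x)\le4H(x)$, we also have $D(\lambda_0)\le8D(\lambda)+2D(\mu)$. Restricting the integral $I$ to these points $\lambda$ gives

$$I\ge2^{-d}\,e^{L(\lambda_0)/8+D(\lambda_0)/320}\,J.$$

Hence $L(\lambda_0)+D(\lambda_0)/40\le8d\log2+12d\log40+12t\le50d+12t$. $\square$

The next lemma is deterministic. Its second part is the key to Section 3: the effect of calibration on an outcome is bounded by the GEL objective of a perturbed design.

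**Lemma 2.3.** *Let $\hat L=\sum a_i\rho(f_i)$. Then*

$$\sum s_i\le\hat L,\qquad\sum(\sqrt{W_i}-\sqrt{a_i})^2\le4\hat L.$$

*Moreover, whenever all $|e_i|\le1$,*

$$\sum(W_i-a_i)e_i\le\sum a_i(1-e_i)\rho(f_i).\tag{2.4}$$

*Proof.* Let $k_i=a_i\varphi(f_i)+s_i\ge0$. Since $s_if_i=s_i$, we have $k_i=a_i\rho(f_i)+W_if_i$. So $\sum k_i=\hat L$ by (2.1), which gives the first bound. By Lemma 2.1(c),

$$(\sqrt{W_i}-\sqrt{a_i})^2\le2a_i(\sqrt{w(f_i)}-1)^2+2s_i\le4k_i,$$

which gives the second. The identity in Lemma 2.1(c) also gives

$$W_i-a_i=-a_i\rho(f_i)+\{s_i-\gamma a_i\varphi(f_i)\}.$$

The term in braces is at most $k_i$ in absolute value. Multiplying by $e_i$ and summing proves (2.4). $\square$

*Proof of Theorem 2.1.* We first record a tail bound. If the $e_i$ are nonrandom with $|e_i|\le1$, then (2.3) gives $\mathbb E\exp(sh_*\sum(a_i-1)e_i)\le e^{n_*s^2}$ for $|s|\le1$. Taking $s=\pm\sqrt{t/n_*}$ and using $t/n_*\le\Delta/12$, we obtain

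$$\mathbb P\Big(\Big|\frac1N\sum(a_i-1)e_i\Big|>0.6\sqrt\Delta\Big)\le2e^{-t}.\tag{2.5}$$

Apply (2.5) with $e_i=1$ and Lemma 2.2 with $c_i=1$. With probability at least $1-4e^{-t}$,

$$\Big|\sum a_i-N\Big|\le0.6N\sqrt\Delta,\qquad0\le\hat L\le N\Delta,\qquad\sum H(f_i)\le40N\Delta.$$

Part 1 follows from Lemma 2.3.

By the Cauchy–Schwarz inequality,

$$\sum|W_i-a_i|\le2\sqrt{N\Delta}\,\big(2\sqrt{1.06N}+2\sqrt{N\Delta}\big)\le4.6N\sqrt\Delta.$$

Thus $\sum|P_i-W_i/N|=|1-\sum W_i/N|\le5.2\sqrt\Delta$, and $\sum W_i\ge0.48N$. Together with $\sum s_i\le N\Delta$, this gives part 2.

Finally, with $M=\max|f_i|$, we have $M^2\le\ell\sum f_i^2\le\ell(1+M)\sum H(f_i)$. This gives part 3. $\square$

## 3. Asymptotic properties of weighted estimators

We begin with a finite sample expansion. Let $y_1,\dots,y_N$ be arbitrary fixed outcomes with mean $\bar y$. Let $e_i$ be their least squares residuals on $(1,u_i)$ over all of Phase I. The *oracle regression estimator*, which uses the unknown Phase I coefficients, is $\bar y+N^{-1}\sum(a_i-1)e_i$.

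**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let $t>0$ and $\Delta\le1/100$. For all $u_1,\dots,u_N$ and $y_1,\dots,y_N$, with probability at least $1-12e^{-t}$,*

$$\Big|\sum P_iy_i-\bar y-\frac1N\sum(a_i-1)e_i\Big|\le3\Delta\max_{i\le N}|e_i|.$$

*Proof.* By (1.1), $\sum P_iy_i-\bar y=\sum W_ie_i/\sum W_i$. By scaling we may suppose $\max|e_i|\le1$.

Since $\sum z_i=\sum e_iz_i=0$, Lemma 2.2 applies with $c_i=(1-e_i)/2$ and with $c_i=(1+e_i)/2$. Combining it with (2.4) for $e$ and for $-e$ gives, with probability at least $1-4e^{-t}$,

$$\Big|\sum(W_i-a_i)e_i\Big|\le2N\Delta.$$

The same argument applies to the constant vector $1$. We also apply (2.5) to both vectors.

Put $A=N^{-1}\sum a_ie_i$, which equals $N^{-1}\sum(a_i-1)e_i$. With probability at least $1-12e^{-t}$,

$$\frac{\sum W_ie_i}{\sum W_i}=\frac{A+\delta_1}{1+\delta_2},\qquad|A|\le0.6\sqrt\Delta,\quad|\delta_1|\le2\Delta,\quad|\delta_2|\le0.6\sqrt\Delta+2\Delta\le0.8\sqrt\Delta.$$

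This ratio differs from $A$ by at most $(2\Delta+0.48\Delta)/0.92\le3\Delta$. $\square$

**Corollary 3.1.** *Consider any sequence of Phase I data sets with independent selections, under Assumptions 2.1 and 2.2. Let $\sigma^2=\sum e_i^2(1-h_i)/h_i>0$. If $d\max|e_i|/(h_*\sigma)\to0$, then*

$$N\Big(\sum P_iy_i-\bar y\Big)\Big/\sigma\to N(0,1)\quad\text{in distribution}.$$

*Proof.* Since $\sigma^2\le N\max e_i^2/h_*$, the hypothesis gives $d^2/n_*\to0$. So Theorem 3.1 applies for each fixed $t$, and its remainder is $o(\sigma/N)$. The summands $(a_i-1)e_i$ are uniformly $o(\sigma)$, so Lindeberg's theorem applies. $\square$

Suppose, for instance, that $h_i=h_*\le1/2$ and that the residuals are bounded, with mean square bounded away from zero. The condition is then $d=o(\sqrt{n_*})$, whatever the auxiliary variables are. The next example shows that it cannot be weakened for these weights.

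**Example 3.1.** Select independently with $h_i=1/10$, and let $N$ be even. For each $j\le d$, take a block of four subjects whose $u$-values are $1,2,-3,0$ times the $j$th unit vector. All other subjects have $u=0$. Then $\Lambda=[-1/3,1/2]^d$, and the optimization splits over blocks, within which we break any ties.

Let $\mu\in\mathbb R^4$ be the expectation of $W$ in a block. Then $\mu_4=1$, and $\mu$ is orthogonal to $(1,2,-3,0)$ by (2.1). If the first subject is selected and the third is not, then $\hat\lambda_j=-1/3$. So (2.2) gives

$$\mu_1\le0.9\cdot\tfrac34+0.1\cdot2=\tfrac78.$$

In each block let the outcomes be the centred vector $\mu^\circ$ of $\mu$, and let the other outcomes be $\pm1$ in equal numbers. Then $e=y$, and $\sum(W_i-a_i)e_i$ is a sum of $d$ bounded i.i.d. terms with mean $|\mu^\circ|^2\ge1/128$. If $d\to\infty$ and $d/N\to0$, the remainder in Theorem 3.1 is therefore $(|\mu^\circ|^2+o_p(1))\,d/N$.

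We now turn to the model of CLYY, with $d$ fixed.

**Assumption 3.1.** The triples $(X_i,Y_i,R_i)$ are i.i.d., and $\mathbb P(R=1\mid X,Y)=h(X)\ge h_*>0$ with $h$ known. The law of $u=u(X)$ is not concentrated on an affine hyperplane.

The last requirement only excludes redundant coordinates. Let $v=(1,u^T)^T$, and let

$$\mathcal V=\{b^Tv:\mathbb E(b^Tv)^2<\infty\}.$$

This is a finite dimensional subspace of $L^2$ that contains the constants. For $\varepsilon\in L^2$, let $\varepsilon^\perp$ be $\varepsilon$ minus its projection on $\mathcal V$.

**Lemma 3.1.** *Under Assumption 3.1, let $\varepsilon$ be a square integrable function of $(X,Y)$. Let $c_i=1$ for all $i$, or $c_i=a_i$ for all $i$. Let $\hat m_i$ be the fitted values in the $c$-weighted least squares regression of $\varepsilon_i^\perp$ on $v_i$. Then $N^{-1}\sum c_i\hat m_i^2\to0$ almost surely.*

*Proof.* Write $\langle\cdot,\cdot\rangle_N$ for the inner product with weights $c_i/N$, and $\hat m=b_N^Tv$. Then

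$$\|\hat m\|_N^2=\langle\varepsilon^\perp,\hat m\rangle_N,\qquad\text{so}\qquad\|\hat m\|_N\le\|\varepsilon^\perp\|_N\to\|\varepsilon^\perp\|_2.$$

We use the strong law simultaneously for all integer truncation levels $M$. For large $M$, the matrix $\mathbb E[vv^T;|v|\le M]$ is positive definite. Hence $b_N$ is bounded.

Consider a subsequence along which $b_N\to b$. Then $\mathbb E[(b^Tv)^2;|v|\le M]\le\|\varepsilon^\perp\|_2^2$ for all $M$, so $b^Tv\in\mathcal V$. Splitting the inner product at $|v|=M$ gives

$$\limsup\|\hat m\|_N^2\le\mathbb E[\varepsilon^\perp b^Tv;|v|\le M]+\|\varepsilon^\perp1_{|v|>M}\|_2\,\|\varepsilon^\perp\|_2.$$

As $M\to\infty$, the right side tends to $\mathbb E[\varepsilon^\perp b^Tv]=0$. $\square$

**Theorem 3.2.** *Under Assumptions 2.2 and 3.1, let $Y=b^Tu+\varepsilon$ for some $b$, where $\mathbb E\varepsilon^2<\infty$. Let $\bar Y$ be the Phase I mean. Then*

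$$\sum P_iY_i=\bar Y+\frac1N\sum(a_i-1)\varepsilon_i^\perp+o_p(N^{-1/2}).\tag{3.1}$$

*Consequently $\sqrt N(\sum P_iY_i-\bar Y)\to N(0,\tau^2)$ in distribution, where $\tau^2=\mathbb E[(\varepsilon^\perp)^2(1-h)/h]$.*

*Moreover, $N^{-1}\sum a_i\hat e_i^2(1-h_i)/h_i\to\tau^2$ in probability, where $\hat e_i$ are the residuals of the $a$-weighted Phase II regression of $Y$ on $v$.*

*Proof.* The difference $Y-\varepsilon^\perp$ is linear in $v$. So the Phase I residuals are $e_i=\varepsilon_i^\perp-\hat m_i$, with $\hat m_i$ as in Lemma 3.1 for $c_i=1$. Hence

$$\max|e_i|\le\max|\varepsilon_i^\perp|+\Big(\sum\hat m_i^2\Big)^{1/2}=o_p(\sqrt N).$$

Apply Theorem 3.1 conditionally on all $(X_i,Y_i)$. Its remainder is $o_p(N^{-1/2})$. The conditional variance of $N^{-1}\sum(a_i-1)\hat m_i$ is at most $N^{-2}h_*^{-1}\sum\hat m_i^2=o_p(N^{-1})$. This proves (3.1), and the central limit theorem gives the normal limit. The last statement follows from Lemma 3.1 with $c_i=a_i$. $\square$

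Neither $u$ nor $Y$ needs to have a mean in this theorem.

**Assumption 3.2.** The parameter set $\Theta$ is compact, and its interior point $\theta_0$ is the only zero of $\mathbb Eg(Y,X,\theta)$. The function $g$ is continuous in $\theta$, with $\mathbb E\sup_\Theta|g|^2<\infty$. Near $\theta_0$ it is continuously differentiable, and its derivative has an integrable envelope. The matrix $\Gamma=\mathbb E\,\partial_\theta g(Y,X,\theta_0)$ is nonsingular.

**Definition 3.1.** The estimator $\hat\theta$ minimizes $|\Psi_N(\theta)|$ over $\Theta$, where $\Psi_N(\theta)=\sum P_ig(Y_i,X_i,\theta)$.

**Theorem 3.3.** *Under Assumptions 2.2, 3.1 and 3.2, $\sqrt N(\hat\theta-\theta_0)\to N(0,\Gamma^{-1}\Sigma\Gamma^{-T})$ in distribution, where $g_0=g(Y,X,\theta_0)$ and*

$$\Sigma=\mathbb E\Big[g_0g_0^T+\frac{1-h}{h}\,g_0^\perp(g_0^\perp)^T\Big].$$

*The same holds if the subjects outside Phase II are omitted from $\Psi_N$.*

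*Proof.* Theorem 2.1 and $a_i\le1/h_*$ give $\sum(W_i-a_i)^2=O_p(1)$ and $\sum W_i/N\to1$ in probability. For an integrable function $F$ of $(X,Y)$, we have $\sum F_i^2\le\max|F_i|\sum|F_i|=o_p(N^2)$. Hence $\sum|W_i-a_i||F_i|=o_p(N)$.

Take for $F$ the envelopes in Assumption 3.2. The uniform laws of large numbers for $N^{-1}\sum a_ig$ and for its derivative then carry over to $\Psi_N$. So $\hat\theta$ is consistent, and uniformly on shrinking neighbourhoods of $\theta_0$,

$$\Psi_N(\theta)=\Psi_N(\theta_0)+(\Gamma+o_p(1))(\theta-\theta_0).$$

Applying (3.1) to each coordinate of $g_0$ gives

$$\Psi_N(\theta_0)=\frac1N\sum\{g_{0i}+(a_i-1)g_{0i}^\perp\}+o_p(N^{-1/2}).$$

The summands are i.i.d. with mean zero and covariance $\Sigma$.

At $\theta_0-\Gamma^{-1}\Psi_N(\theta_0)$, the function $\Psi_N$ is $o_p(N^{-1/2})$, so the same is true at $\hat\theta$. It follows that $\hat\theta-\theta_0=-\Gamma^{-1}\Psi_N(\theta_0)+o_p(N^{-1/2})$, which gives the limit.

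The subjects outside Phase II have total weight $O_p(N^{-1})$, and $\max_i\sup_\Theta|g(Y_i,X_i,\theta)|=o_p(\sqrt N)$. Omitting them changes $\Psi_N$ uniformly by $o_p(N^{-1/2})$, which does not affect the argument. $\square$

When $u$ has finite variance, $\Sigma$ is the matrix obtained by CLYY. In general, only the linear combinations of $u$ with finite variance enter $\Sigma$.

## 4. The number of additional measurements

Theorem 3.2 uses up to $d$ additional measurements. We now determine how many are necessary. Throughout this section, Assumption 3.1 holds and $h\le h^*<1$.

A *procedure with $m$ additional measurements* observes all $(X_i,R_i)$ and the Phase II outcomes. It then measures at most $m$ further outcomes and reports an estimate $T_N$. It may choose these subjects sequentially, use the outcomes already seen, randomize, and know the law of $X$. We call it *root-$N$* if $\sqrt N(T_N-\bar Y)=O_p(1)$ for every outcome $Y=b^Tu+\varepsilon$ with $\mathbb E\varepsilon^2<\infty$.

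For a random vector $U$, write $Q(U)=\mathbb E\min(|U|^2,1)$. By Minkowski's inequality, $Q^{1/2}$ is subadditive.

**Definition 4.1.** The index $\kappa$ of the law of $u$ is the largest $m$ for which there are integers $N_k\to\infty$ and $m\times d$ matrices $A_k$ with

$$\sup_{s>0}\limsup_kN_kQ(sA_ku)<\infty,\qquad\liminf_k\inf_{|\xi|=1}N_kQ(\xi^TA_ku)>0.\tag{4.1}$$

If there is no such $m\ge1$, then $\kappa=0$.

Informally, $\kappa$ is the largest number of directions in which a bounded number of subjects can carry nearly all the variation. The second condition forces $A_k$ to have rank $m$, so $\kappa\le d$.

By Assumption 3.1 and compactness of the unit sphere, there is $c_v>0$ with

$$Q(\xi^Tv)\ge c_v\min(|\xi|^2,1)\quad\text{for all }\xi\in\mathbb R^{d+1}.\tag{4.2}$$

So the first condition in (4.1) implies $N_k\|A_k\|^2\to0$, whether it is stated for $u$ or for $v$. An intercept is therefore negligible, and replacing $u$ by $v$ in the definition does not change $\kappa$.

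**Theorem 4.1.** *A root-$N$ procedure with $m$ additional measurements exists if and only if $m\ge\kappa$.*

**Proposition 4.1.** *We have $\kappa=0$ if and only if*

$$\limsup_{x\to\infty}\ \sup_{|\xi|=1}\ \frac{x^2\,\mathbb P(|\xi^Tu|>x)}{\mathbb E[(\xi^Tu)^2;\,|\xi^Tu|\le x]}<\infty.\tag{4.3}$$

*For every $d$, there is a law with $\kappa=d$ and $\mathbb E|u|^\alpha<\infty$ for all $\alpha<2$.*

Condition (4.3) defines the multivariate Feller class, which arises in the theory of stochastic compactness of sums (Feller, 1967; Griffin, 1986).

Theorem 4.1 also limits what exact calibration can do for light tailed outcomes. Suppose that weights do not depend on the outcomes and satisfy (1.1) with probability tending to one. Their error for $b^Tu+\varepsilon$ then equals their error for $\varepsilon$. If they use fewer than $\kappa$ subjects outside Phase II, they must therefore fail to be root-$N$ consistent for the mean of some square integrable outcome. By Proposition 4.1, no moment condition of order below two excludes this.

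*Proof of Proposition 4.1.* Suppose that the ratio in (4.3) diverges along $(\xi_k,x_k)$ with $x_k\to\infty$. Put $N_k=\lceil1/\mathbb P(|\xi_k^Tu|>x_k)\rceil$ and $A_k=\xi_k^T/x_k$. Then $N_kQ(A_ku)\ge1$, and $N_kQ(sA_ku)\le2+o(1)$ for each $s$. So $\kappa\ge1$.

Conversely, suppose that (4.3) holds. There is then $c>0$ such that, for all large $x$ and all unit $\xi$,

$$Q(\xi^Tu/x)-Q(\xi^Tu/2x)\ge\tfrac34x^{-2}\,\mathbb E[(\xi^Tu)^2;|\xi^Tu|\le x]\ge c\,Q(\xi^Tu/x).$$

If (4.1) held, it would hold for the first rows $A_k'$ of $A_k$, and $A_k'\to0$. For each $j$ and all large $k$, we would have $Q(2^jA_k'u)\ge(1-c)^{-j}Q(A_k'u)$. This contradicts (4.1).

For the example, let $N_k=2d\cdot2^{k!}$ and $x_k=k!\sqrt{N_k}$. Give probability $1/N_k$ to $x_k$ times each unit coordinate vector, for every $k\ge1$, and put the remaining mass at zero. For $\alpha<2$,

$$\mathbb E|u|^\alpha=d\sum_k(k!)^\alpha N_k^{\alpha/2-1}<\infty.$$

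With $A_k=I_d/x_k$, we have $N_kQ(\xi^TA_ku)\ge1$ for unit $\xi$, and

$$N_kQ(sA_ku)\le2d+ds^2\sum_{l<k}(l!/k!)^2\to2d.\qquad\square$$

The necessity part of Theorem 4.1 uses the following lemma. Call $m$ vectors *$\eta$-separated* if each is at distance more than $\eta$ from the span of the others.

**Lemma 4.1.** *Let $\omega_1,\omega_2,\dots$ be i.i.d. in $\mathbb R^m$, with $\mathbb P(|\xi^T\omega_1|>\eta)\ge c_0>0$ for all unit $\xi$. Then $\omega_1,\dots,\omega_m$ are $\eta$-separated with probability at least some $c_1(m,c_0)>0$.*

*Proof.* Choose $n\ge m$ with $\binom n{m-1}(1-c_0)^{n-m+1}\le1/2$. With probability at least $1/2$, for every choice of $m-1$ of the first $n$ vectors, another of these $n$ vectors is at distance more than $\eta$ from their span.

On this event the $n$ vectors span $\mathbb R^m$. Choose $m$ of them with the largest absolute determinant. Each chosen vector is then the farthest from the span of the other chosen ones, so they are $\eta$-separated. By exchangeability we may take $c_1=1/\{2\binom nm\}$. $\square$

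*Proof of Theorem 4.1, necessity.* Let $\kappa\ge1$, and consider a procedure with at most $\kappa-1$ additional measurements. We construct a single outcome on which it fails. As in the individual lower bounds of Antos, Györfi and Kohler (2000), we choose this outcome at random.

*Step 1: rare events.* Take $N_k$ and $A_k$ satisfying (4.1) with $m=\kappa$. Passing to a subsequence, we may assume $N_kQ(k^4A_ku)\le C$ and $\sqrt{N_k}\|A_k\|\le k^{-4}$. Let $E_k=\{|A_ku|>k^{-4}\}$. Then

$$N_k\mathbb P(E_k)\le C,\qquad N_k\mathbb E[|A_ku|^2;E_k^c]\le Ck^{-8}.$$

For unit $\xi$, it follows that

$$N_kQ(\xi^TA_ku)\le Ck^{-8}+C\eta^2+N_k\mathbb P(E_k,\,|\xi^TA_ku|>\eta).$$

By (4.1), we can fix $\eta>0$ so that the last term is bounded away from zero, uniformly in $\xi$ and large $k$.

Let $\Omega_k$ be the following event for a sample of size $N_k$: exactly $\kappa$ subjects fall in $E_k$, none of them is in Phase II, and their vectors $\omega_j=A_ku$ are $\eta$-separated. The quantity $N_k\mathbb P(E_k)$ is bounded away from zero and infinity. So Lemma 4.1 and $h\le h^*$ give $\liminf\mathbb P(\Omega_k)>0$.

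*Step 2: a random outcome.* Let $\zeta_1,\zeta_2,\dots$ be independent standard normal vectors in $\mathbb R^\kappa$, independent of the data. Put $B_k=k^2\sqrt{N_k}A_k$ and

$$Y=\sum_k\zeta_k^TB_ku\,1_{E_k}=\Big(\sum_kB_k^T\zeta_k\Big)^Tu-\sum_k\zeta_k^TB_ku\,1_{E_k^c}.$$

We have $\|B_k\|\le k^{-2}$ and $\|B_ku1_{E_k^c}\|_2\le\sqrt C\,k^{-2}$. Also $\sum|\zeta_k|k^{-2}<\infty$ almost surely. So for almost every $\zeta$, this outcome is linear in $u$ up to a square integrable error.

*Step 3: one outcome is missed.* Take $N=N_k$. Condition on all $(X_i,R_i)$, on all $\zeta_l$ with $l\ne k$, and on the procedure's randomization. On $\Omega_k$, the only unknown quantities are

$$V_j=k^2\sqrt{N_k}\,\zeta_k^T\omega_j,\qquad j=1,\dots,\kappa.$$

Each enters the outcome of exactly one subject, and that subject is outside Phase II. Given the other $V_l$, the variable $V_j$ is normal with standard deviation at least $k^2\eta\sqrt{N_k}$.

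The event that the $j$th of these subjects is never measured is determined by the other $V_l$, and so is the value of $T_N$ on that event. The total $N\bar Y$ contains $V_j$ as a summand. So the conditional probability that this subject is missed and $\sqrt N|T_N-\bar Y|\le k$ is at most $1/(k\eta)$.

At least one of the $\kappa$ subjects is always missed. Hence $\pi_k(\zeta)=\mathbb P(\sqrt{N_k}|T_{N_k}-\bar Y|>k\mid\zeta)$ satisfies

$$\mathbb E\pi_k\ge\mathbb P(\Omega_k)-\kappa/(k\eta).$$

By the reverse Fatou lemma, $\limsup_k\pi_k(\zeta)>0$ with positive probability. For such a $\zeta$, the sequence $\sqrt N(T_N-\bar Y)$ is not tight. $\square$

Sufficiency is proved in the Appendix.

**Example 4.1.** In the first simulation scenario of CLYY, $h=1/4$ and $Y=-2-X+\varepsilon$ with independent standard normal $\varepsilon$. The law of $X$ is normal, $t_3$, $t_2$ or Cauchy. Take $u(X)=X$. All four laws satisfy (4.3), and for our weights Theorem 3.2 gives

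$$\sqrt N\Big(\sum P_iY_i-\bar Y\Big)\to N(0,3)$$

in all four cases. In the Cauchy case, the weighted mean and the Phase II mean nevertheless have the same Cauchy limit law. The gain from weighting there lies in recovering $\bar Y$, not in locating the centre of the distribution.

## 5. Conclusion

With known selection probabilities, GEL calibration can be used with any auxiliary variables, once the multiplier is restricted to $\Lambda$ and up to $d$ further subjects may receive weight. For i.i.d. data with fixed $d$ and $h$ bounded away from zero and one, root-$N$ estimation of all outcomes $b^Tu+\varepsilon$ with $\mathbb E\varepsilon^2<\infty$ is possible without further measurements exactly on the Feller class. Thus tail regularity, rather than a moment of order below two, decides the question raised by CLYY.

Some limitations remain. Our numerical constants are conservative. The remainder in Theorem 3.1 involves the largest residual over all of Phase I, which can be restrictive when the sampling fraction is very small. The procedure that attains $\kappa$ uses weights of either sign. We have not determined the corresponding minimum for nonnegative weights, which Theorems 3.2 and 4.1 place between $\kappa$ and $d$.

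## 6. Appendix: Sufficiency in Theorem 4.1

**Lemma 6.1.** *Let $A$ and $B$ be positive semidefinite matrices with $\|B\|\le M$, where $M\ge1$. Let $\xi$ be a unit eigenvector for the least eigenvalue of $A$, and suppose $\xi^TB\xi\ge c$. Let $c,\eta\in(0,1]$, and let $j$ be less than the dimension. If $A$ has $j$ eigenvalues at least $\eta$, then $A+B$ has $j+1$ eigenvalues at least $\eta c/(4M)$.*

*Proof.* Let $l$ lie in the span of $j$ leading eigenvectors orthogonal to $\xi$, and put $x=l+s\xi$. Then $x^TAx\ge\eta|l|^2$ and $x^TBx\ge cs^2/2-M|l|^2$. Hence

$$x^T(A+B)x\ge x^TAx+\frac{\eta}{2M}x^TBx\ge\frac{\eta c}{4M}|x|^2.$$

The min–max principle gives the claim. $\square$

*Proof of Theorem 4.1, sufficiency.* Let $p=d+1$, $G=\sum v_iv_i^T$ and $G_S=\sum_{i\in S}v_iv_i^T$. The matrix $G$ is invertible with probability tending to one. Let $S_0$ be the Phase II sample. Add at most $\kappa$ subjects to $S_0$ so as to maximize the least eigenvalue $\nu_N$ of $G^{-1/2}G_SG^{-1/2}$, and call the resulting set $S$. We shall prove

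$$1/\nu_N=O_p(1).\tag{6.1}$$

Granting (6.1), define

$$U=\sum(1-a_i)v_i,\qquad\beta_i=1_{i\in S}\,v_i^TG_S^{-1}U,\qquad T_N=\frac1N\sum(a_i+\beta_i)Y_i.$$

Then $\sum(a_i+\beta_i)v_i=\sum v_i$. Also

$$\sum\beta_i^2=U^TG_S^{-1}U\le\nu_N^{-1}U^TG^{-1}U=O_p(1),$$

because the conditional mean of $U^TG^{-1}U$ given the $X_i$ is at most $p/h_*$. Therefore

$$N(T_N-\bar Y)=\sum(a_i-1)\varepsilon_i+\sum\beta_i\varepsilon_i=O_p(\sqrt N).$$

To prove (6.1), fix $\delta\in(0,1)$ and any subsequence of sample sizes. It suffices to find a further subsequence and $\eta>0$ with $\limsup\mathbb P(\nu_N<\eta)\le(2p+1)\delta$.

*Step 1: normalization.* By (4.2), the set $\{\xi:NQ(\xi^Tv)\le\delta\}$ is compact for large $N$, and it contains a neighbourhood of zero. Choose $p$ of its elements with the largest absolute determinant, and use them as a basis. By Cramer's rule, every element of the set has coordinates at most one in absolute value. The transformed vector $\tilde v$, which depends on $N$, therefore satisfies

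$$NQ(\tilde v_j)\le\delta\ \text{ for each coordinate }j,\qquad NQ(\xi^T\tilde v)>\delta\ \text{ if }|\xi|_\infty>1.\tag{6.2}$$

By Markov's inequality, the transformed matrix $\tilde G$ has trace at most $p$ with probability at least $1-p\delta$.

*Step 2: the deficient directions.* Put $q_N(\xi)^2=NQ(\xi^T\tilde v\,1_{|\tilde v|_\infty\le1})$. The functions $q_N$ are even, subadditive and nondecreasing along rays, and $q_N(\xi)\le\sqrt{p\delta}\,|\xi|$. By the Arzelà–Ascoli theorem, they converge locally uniformly along a subsequence to a function $q$. The set

$$\mathcal F=\{\xi:\sup_sq(s\xi)<\infty\}$$

is a subspace.

We claim that $\dim\mathcal F\le\kappa$. Take an orthogonal basis $\xi_1,\dots,\xi_m$ of $\mathcal F$ whose vectors have length $2\sqrt p$, and define $A_N$ by $A_Nv=(\xi_j^T\tilde v)_{j\le m}$. Then $NQ(sA_Nv)\le\sum_jq_N(s\xi_j)^2+p\delta$, which gives the first condition in (4.1). The second follows from (6.2). This proves the claim.

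*Step 3: Phase II controls the other directions.* Fix $K$ with $\exp(1-h_*K/4p)\le\delta$. For each unit $\xi\in\mathcal F^\perp$, $q(s\xi)$ increases to infinity with $s$. By compactness, there is $s\ge1$ such that $q_N(s\xi)^2\ge K$ for all these $\xi$ and all large $N$ in the subsequence.

Divide the subjects into $p$ blocks of size at least $N/2p$. Let $B_b$ be the compression to $\mathcal F^\perp$ of the sum of $R_i\tilde v_i\tilde v_i^T$ over block $b$. Since $e^{-x}\le1-x/2$ on $[0,1]$, every fixed unit $\xi\in\mathcal F^\perp$ satisfies

$$\mathbb P(\xi^TB_b\xi\le s^{-2})\le e\,\mathbb E\exp\Big(-\sum_{i\in b}R_i\min\{s^2(\xi^T\tilde v_i)^2,1\}\Big)\le e^{1-h_*K/4p}\le\delta.$$

Apply this bound with $\xi$ a least eigenvector of $B_1+\dots+B_{b-1}$, which is independent of block $b$. With probability at least $1-2p\delta$, all $p$ blocks succeed and $\operatorname{tr}\tilde G\le p$.

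On this event, repeated use of Lemma 6.1 shows that $\tilde G_{S_0}\ge(4ps^2)^{-p}I$ as a quadratic form on $\mathcal F^\perp$. Consequently $G^{-1/2}G_{S_0}G^{-1/2}$ has at least $p-\kappa$ eigenvalues no smaller than $(4ps^2)^{-p}/p$.

*Step 4: adding subjects.* Condition on the $X_i$, and put $\hat v_i=G^{-1/2}v_i$, so that $\sum\hat v_i\hat v_i^T=I$. Let $\epsilon=\delta h_*/4p$ and $\mathcal J=\{i:|\hat v_i|^2>\epsilon\}$. Then $|\mathcal J|\le p/\epsilon$, and

$$\mathbb E\Big\|\sum_{i\notin\mathcal J}(a_i-1)\hat v_i\hat v_i^T\Big\|_F^2\le\frac{p\epsilon}{h_*}=\frac\delta4.$$

So this norm is at most $1/2$ with probability at least $1-\delta$. On that event, every unit $\xi$ satisfies

$$\frac12\le\frac p\epsilon\max_i(\xi^T\hat v_i)^2+\frac1{h_*}\sum R_i(\xi^T\hat v_i)^2.\tag{6.3}$$

Let $c=\epsilon/4p$, which is less than $h_*/4$. Suppose that $S'\supset S_0$ and that $\sum_{i\in S'}\hat v_i\hat v_i^T$ has least eigenvalue below $c$, with unit eigenvector $\xi$. By (6.3), some subject has $(\xi^T\hat v_i)^2\ge c$, and this subject cannot belong to $S'$. By Lemma 6.1 with $M=1$, adding it increases by one the number of eigenvalues that are bounded below.

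Starting from Step 3, at most $\kappa$ additions bound all $p$ eigenvalues below by a constant $\eta>0$ that does not depend on $N$. The total failure probability is at most $(2p+1)\delta+o(1)$. This proves (6.1). $\square$

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* **66**, 6297–6302.

Agrawal, S., Koolen, W. M. and Juneja, S. (2021). Optimal best-arm identification methods for tail-risk measures. *Adv. Neural Inf. Process. Syst.* **34**.

Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83**, 91–100.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* **35**, 193–205.

Chan, K. C. G., Liu, F., Yam, S. C. P. and Yung, S. P. A sharper rate of convergence of generalized empirical likelihood weights for incorporating auxiliary data information. Manuscript.

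Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Stat. Soc. B* **78**, 673–700.

Chen, J., Sitter, R. R. and Wu, C. (2002). Using empirical likelihood methods to obtain range restricted weights in regression estimators for surveys. *Biometrika* **89**, 230–237.

Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. *J. Comput. Graph. Statist.* **17**, 426–443.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87**, 376–382.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* **91**, 893–912.

Feller, W. (1967). On regular variation and local limit theorems. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2**, 373–388.

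Grendár, M. and Špitalský, V. (2017). Multinomial and empirical likelihood under convex constraints. *Electron. J. Stat.* **11**; arXiv:1408.5621.

Griffin, P. S. (1986). Matrix normalized sums of independent identically distributed random vectors. *Ann. Probab.* **14**, 224–246.

Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Rev. Econ. Stat.* **81**, 1–14.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *Proc. 23rd Conference on Learning Theory*.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* **108**, 815–828.

Ma, W., Wu, Z. and Zhang, Z. (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

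Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Ann. Statist.* **32**, 1192–1214.

Qin, J. and Zhang, B. (2007). Empirical-likelihood-based inference in missing response problems and its application in observational studies. *J. R. Stat. Soc. B* **69**, 101–122.

Saegusa, T. and Wellner, J. A. (2013). Weighted likelihood estimation under two-phase sampling. *Ann. Statist.* **41**, 269–295.
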